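# Self-Interested Units Learn on a Budget: The Convergence Rate of Weight Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight Maximization trains a network of stochastic units by rewarding each hidden unit with the change in the squared norm of its outgoing weight. Existing theory bounds the bias of one update. We ask instead how much a unit can earn over a whole run. Its rewards sum to at most the final squared norm, while a logistic unit needs a total reward of about $e^w$ to build a weight $w$. Each layer therefore costs a logarithm. Consider $M$ layers of Bernoulli-logistic units with fixed biases on a two-armed bandit. For all widths, initial weights and constant step sizes, we prove that the error after $t$ episodes is almost surely $\Theta((\log\cdots\log t)^{-2n_1})$, with $M-1$ logarithms and $n_1$ the width of the first layer. The learning time is thus a tower of exponentials whose height is the number of hidden layers. Weight decay and $L^p$ norms do not remove the tower. Within a broad class of replacements for the square, convergence is polynomial exactly when the replacement grows exponentially. We also prove lower bounds for state-dependent tasks with trainable biases.

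## 1 Introduction

A network can learn without backpropagation if every unit runs REINFORCE (Williams 1992) on a shared reward. However, a shared reward says little about the contribution of any one unit. *Weight Maximization* (Chung 2022) gives each hidden unit a private reward, the change in the squared norm of its outgoing weight. The expected update approximates the gradient of the return when the weights are small, and later work has reduced or removed the approximation error (Chung 2023; Chung and Du 2026).

These results concern a single update. A reliable policy needs large weights, so they do not say whether or how fast Weight Maximization reaches one.

We approach this through a feature specific to the method. The environment can pay for the same good action again and again, but a hidden unit is paid only for an *increase* in its outgoing weight. **How much can a hidden unit earn in its lifetime, and how much can it learn with that amount?**

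On the simplest task, the output weights grow like $\log t$. The last hidden layer therefore earns about $(\log t)^2$ in total, which buys it weights of order $\log\log t$. The layer before it earns about $(\log\log t)^2$, and so on. For example, a chain of four units started from zero still picks the wrong arm of a noiseless two-armed bandit more than 1% of the time after $10^{100}$ episodes.

The contributions are as follows:

- We prove global almost sure convergence of Weight Maximization on this bandit and find its rate up to constants, at every depth and width (Theorem 1). The lower bound holds on every sample path. To our knowledge, this is the first convergence rate for the algorithm.
- We characterize the replacements for the squared norm that give a polynomial rate (Theorem 2). One replacement gives error $O(1/t)$ in the mean dynamics at every depth and width (Proposition 1).
- For tabular inputs and annealed step sizes, we prove that no architecture converges faster than polylogarithmically on any two-action task whose best action depends on the state (Theorem 3).
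- We show that the tower persists in the mean dynamics of chains with trainable biases, including chains of bipolar units (Theorem 4).

## 2 Notation

We consider single-time-step Markov decision processes with finitely many states, actions $A\in\{0,1\}$, bounded return $G$ and mean reward $R(s,a)$. The index $t$ counts episodes. Let $J$ be the expected return of the current policy and $J^*$ the optimal expected return. The *error* is $\epsilon_t=J^*-J$.

The network has layers $1,\dots,M$ of widths $n_1,\dots,n_M$, with $M\ge2$ and $n_M=1$. Layer $0$ is the input, adjacent layers are fully connected, and the output unit emits $A$. Unit $k$ emits $H_k\in\{0,1\}$, firing with probability

$$\sigma_k=\sigma(z_k),\qquad z_k=b_k+\sum_jw_{kj}H_j,\qquad \sigma(z)=\frac1{1+e^{-z}}.$$

Biases are fixed unless stated otherwise; the model written in Chung (2022) has $b_k=0$. We write $H^{(m)}$ for the activations of layer $m$, and $e_k$ for the pattern in which only unit $k$ of a layer fires.

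For unit $k$ in layer $m$, Weight Maximization applies

$$w_{kj}\leftarrow\rho\,w_{kj}+\Delta w_{kj},\qquad \Delta w_{kj}=\alpha_mG^{(k)}(H_k-\sigma_k)H_j,\tag{1}$$

with the reinforcement signals

$$G^{(j)}=\begin{cases}\sum_k\Phi'(w_{kj})\,\Delta w_{kj}&\text{for a hidden unit }j,\\ \eta_tG_t&\text{for the output unit.}\end{cases}\tag{2}$$

Here $\alpha_m>0$ are step sizes, $\eta_t\in(0,1]$ is a deterministic schedule that scales every update, and $\rho\in(0,1]$ is a weight decay factor. The default $\Phi(w)=w^2/2$, $\eta_t=\rho=1$ gives equations (4), (7) and (8) of Chung (2022). Its $L^p$ variant is $\Phi(w)=|w|^p/p$.

We call $\Phi$ *admissible* if it is even, convex and $C^2$, with $\Phi(0)=0$ and $\Phi'(1)>0$, and if $\Phi''\le C\Phi'$ and $\Phi'(w)\le Ce^w$ on $[1,\infty)$. Examples are $|w|^p/p$ for $p\ge2$, and $\cosh w-1$.

The *mean dynamics* is $\dot w=\mathbb E[\Delta w]$, with $\eta_t=\rho=1$. Its solutions exist for all time, since the speed of each layer is bounded by a continuous function of the later layers' weights.

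The *bandit* is the task with one state, a single input equal to $1$, and $G=A$. In it, $\epsilon_t=\Pr(A=0)$.

We write $x^\pm=\max(\pm x,0)$. The iterated logarithms and the effective training time are

$$\ell_0(x)=x,\qquad \ell_{d+1}(x)=\log(e+\ell_d(x)),\qquad T_t=\min\Big\{\sum_{u<t}\eta_u,\ \frac1{1-\rho}\Big\}.$$

Positive constants $c,C$ may change from line to line. They may depend on the task, architecture, biases, $\alpha_m$, $\Phi$ and initial weights, but never on $t$. In almost sure statements they may also depend on the schedule and the sample path.

## 3 Convergence Rate

Two observations drive the analysis. First, when $\rho=1$, convexity of $\Phi$ and (2) give every hidden unit a *reward budget*:

$$\sum_{u<t}G^{(j)}_u\le\sum_k\Phi(w_{kj,t}).\tag{3}$$

Second, a silent hidden unit receives no reward, because $\Delta w=0$ on all its outgoing connections. Its update is therefore

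$$\Delta w_{kj}=\frac{\alpha_mG^{(k)}H_j}{1+e^{z_k}}.\tag{4}$$

The more reliably a unit fires, the more reward it needs to improve. For a first-layer unit $i$ in the bandit, the mean dynamics conserves $z_i+e^{z_i}-\alpha_1\sum_k\Phi(w_{ki})$ exactly.

In later layers (3) is not enough, since large rewards on some inputs could be offset by large penalties on others. The next lemma rules this out in the bandit, whatever the signs of the initial weights. Let $\bar w_m$ be the maximum of $1$ and all weights into layer $m$ at times up to $t$.

**Lemma 1.** *Consider the bandit with an admissible $\Phi$. There is a constant $C$, independent of $\rho$ and the schedule, such that on every sample path and at every time:*

*(a) $|G^{(k)}_t|\le C$, $\ \sum_u(G^{(k)}_u)^-\le C$ and $w_{kj,t}\ge-C$, for all units and weights;*

*(b) $e^{\bar w_M}\le C(1+T_t)$, and $e^{\bar w_m}\le C\,\bar w_{m+1}\Phi'(\bar w_{m+1})$ for $m<M$.*

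The proof is in Appendix A.1. Appendix A.2 proves a converse: each layer does turn what it earns into reliability. Together they give our main result.

**Theorem 1.** *Consider the bandit with $\Phi(w)=|w|^p/p$, $p\ge2$, and any widths, fixed biases, step sizes and initial weights.*

*(i) There is $c>0$, independent of $\rho$ and the schedule, such that on every sample path and for all $t$,*

$$\epsilon_t\ge c\,\ell_{M-1}(T_t)^{-pn_1}.$$

*(ii) If $\rho=1$ and $T_t\to\infty$, then almost surely*

$$\epsilon_t=\Theta\big(\ell_{M-1}(T_t)^{-pn_1}\big).$$

The proof is in Appendix A.3. With the default settings, the number of episodes needed to reach a small error $\epsilon$ is almost surely

$$\underbrace{\exp\exp\cdots\exp}_{M-1}\Big(\Theta\big(\epsilon^{-1/(2n_1)}\big)\Big).$$

Widening the first layer changes only the top of the tower, and widening the other layers changes only the constants. Weight decay leaves an error floor of at least $c\,\ell_{M-1}(1/(1-\rho))^{-pn_1}$. Part (i) also holds for minibatches and for the mean dynamics, so the slowdown is not caused by variance.

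### 3.1 Weight Maximization with Other Norms

Lemma 1(b) locates the problem: a unit earns $\Phi$ of its outgoing weight but pays the exponential of its incoming weight. The next theorem shows that matching these growth rates is both necessary and sufficient.

**Theorem 2.** *Consider the bandit with $\eta_t=\rho=1$ and an admissible $\Phi$. Let $\beta=\liminf_{w\to\infty}w^{-1}\log\Phi(w)\in[0,1]$. For any initial weights:*

*(i) If $\beta>0$, then almost surely $\epsilon_t\le t^{-\kappa+o(1)}$, where $\kappa=\prod_{m=2}^M\beta/(n_mn_{m-1})$.*

*(ii) If $\beta=0$, then on every sample path $\epsilon_t\ge t^{-o(1)}$ along a sequence of times tending to infinity.*

The proof is in Appendix A.4. For a chain of any length, $\Phi(w)=\cosh w-1$ gives error at most $t^{-1+o(1)}$. This function agrees with $w^2/2$ through third order, so a leading-order analysis at small weights cannot tell the two rules apart.

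For wide networks the exponent $\kappa$ decays with depth. In the mean dynamics, a product removes this loss. Let $\mathbf v^{(j)}=(w_{kj})_k$ be the outgoing weight of unit $j$, and use

$$G^{(j)}=\nabla N(\mathbf v^{(j)})\cdot\Delta\mathbf v^{(j)},\qquad N(\mathbf v)=\prod_k\cosh v_k=1+\tfrac12\|\mathbf v\|_2^2+O(\|\mathbf v\|_2^4).\tag{5}$$

This signal still depends only on the outgoing weight and its change.

**Proposition 1.** *In the bandit with positive initial weights, the mean dynamics under (5) has $\epsilon_t=O(1/t)$ at every depth and width. So does gradient flow on $J$, which is the mean dynamics of REINFORCE.*

The proof is in Appendix A.5.

### 3.2 Weight Maximization with Trainable Biases

A trainable output bias would solve the bandit without help from the hidden units. We therefore turn to tasks in which information must pass through every layer. Call a task *state-dependent* if $J^*>J_0$, where $J_0$ is the return of the best constant action. A trained bias is updated as a weight with input $1$.

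**Theorem 3.** *Consider any state-dependent task, any architecture and any initial weights. Let the input be a one-hot code of the state. Fix the first-layer biases, which are then redundant, and train any of the others. Let $\Phi(w)=|w|^p/p$ with $p\ge2$, let $\rho=1$, and let $\eta_t=O(t^{-\gamma})$ with $\gamma>1/2$. Then almost surely, for all large $t$,*

$$\epsilon_t\ge c\,(\log t)^{-pn_1}.$$

For chains we recover all $M-1$ logarithms. Here we also allow *bipolar* hidden units, which emit $\pm1$ and use $\mathbf 1\{H_k=1\}-\sigma_k$ in place of $H_k-\sigma_k$ in (1).

**Theorem 4.** *Consider any state-dependent task, with arbitrary input features. Let $n_1=\dots=n_M=1$, let all biases be trained, and let $\Phi(w)=w^2/2$. For $\{0,1\}$-valued or bipolar hidden units, and from every initialization, the mean dynamics satisfies*

$$\epsilon_t\ge c\,\ell_{M-1}(t)^{-C}.$$

The proofs are in Appendices A.6–A.8.

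## 4 Related Work

Chung (2022) introduced Weight Maximization, proved a goal alignment error quadratic in the outgoing weight, and proposed the weight decay and $L^p$ variants. Chung (2023) noted that silent units are not updated and observed that performance deteriorates as the weights grow. That report also derived higher-order and unbiased rules, whose rewards are no longer changes of a norm. Chung and Du (2026) showed that bipolar units make the local bias cubic, and trained deep networks using normalization, adaptive temperatures and AdamW. The theory in these works concerns individual updates. Theorem 4 shows that the smaller bias of bipolar units does not by itself remove the tower.

The telescoping of a reward that is a difference of potentials is familiar from reward shaping (Ng, Harada, and Russell 1999). Our conserved quantity is analogous to the balance between incoming and outgoing squared norms in homogeneous networks (Du, Hu, and Lee 2018). There the two sides grow alike, which keeps the layers on a common scale. Here one side is exponential and the other quadratic.

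Logarithmic weight growth under exponentially tailed objectives is well known (Soudry et al. 2018). Exact tabular softmax policy gradient converges at rate $\Theta(1/t)$ (Mei et al. 2020), although long horizons can make the required time exponential (Li et al. 2021). Our slowdown occurs at horizon one and comes from the depth of the network.

Lemma 3 below is a variant of the classical boundedness theorems for the perceptron and for successive projections (Block and Levin 1970; Aharoni, Duchet, and Wajnryb 1984). We include a proof of the form we need.

## 5 Examples

**A slow chain.** Consider a chain on the bandit with the default settings, zero biases, zero initial weights and all $\alpha_m\le1$. Let $w_m$ be the weight into unit $m$. Weights stay nonnegative and all signals lie in $[0,1]$, because $w/(1+e^w)\le1$.

By (4) and $e^x-1\le x/(1-x)$, one update raises $e^{w_m}$ by at most $G^{(m)}$. With (3), this gives

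$$e^{w_M}\le1+t,\qquad e^{w_m}\le1+\tfrac12w_{m+1}^2.$$

For $M=4$ and $t=10^{100}$ we get $w_4<230.3$, $w_3<10.19$, $w_2<3.97$ and $e^{w_1}<8.89$. All four units are then silent with probability above $1/(8\cdot9.89)$. Hence $\epsilon_t>0.012$ on every run.

**A fast network with signed inputs.** The restriction to chains in Theorem 4 cannot simply be dropped. Let the input be $s=\pm1$ with equal probability. Give reward $1$ if $A=\mathbf 1\{s=1\}$ and $0$ otherwise. Use two hidden units with logits $ws$ and $-ws$, the output logit $v(H_1-H_2)$, unit step sizes, and biases initially zero.

With the biases held fixed, the mean dynamics preserves this symmetric form, and

$$\dot w=\tfrac12v\,\sigma'(w)\big(\sigma'(v)+\tfrac14\big),\qquad\dot v=\tfrac12\sigma'(v)\tanh(w/2).$$

From $w,v>0$ we get $\dot w\ge ce^{-w}$ and $\dot v\ge ce^{-v}$. Thus $\epsilon_t\le2\sigma(-w)+\sigma(-v)=O(1/t)$. A wrongly firing unit creates a tie at the output and is heavily penalized, and (3) does not limit penalties that are offset by rewards. Any extension of Theorem 4 to wide networks would therefore have to use the training of the biases or restrict the input code.

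## 6 Future Work and Conclusion

Our results concern the stochastic policy under the plain update (1). They do not cover eligibility traces, adaptive temperatures, or Adam. The published experiments use Adam or AdamW, whose rescaling breaks (3) and (4). The constants in our lower bounds can also be exponentially small in the number of units, so a wide network may be accurate before the slow regime begins. We have not determined how many logarithms occur in wide networks on state-dependent tasks, nor whether (5) helps there.

In conclusion, paying a unit for the growth of its outgoing weight limits what it can earn. Under an $L^p$ norm this limit compounds across layers, and even a two-armed bandit takes a tower of exponentials to learn. On that task, an exponentially growing payment restores a polynomial rate while keeping the rule local.

## A. Proof

Sections A.1–A.5 concern the bandit. There the output's signal also vanishes when it is silent, so (4) holds for every unit. We write $\Pr_t$ and $\mathbb E_t$ for the law of episode $t$ given the past. Put

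$$N_m=n_mn_{m-1},\qquad q_{m,t}=\Pr\nolimits_t\big(H^{(m-1)}\ne0,\ H^{(m)}=0\big).$$

After a silent layer, all later layers are silent with a fixed positive probability. Conversely, if $A=0$ there is a first silent layer. Hence, for every $m$,

$$c\,e^{-N_m\bar w_m}\le c'\Pr\nolimits_t(H^{(m)}=0)\le\epsilon_t\le\sum_{r=1}^Mq_{r,t}.\tag{6}$$

### A.1 Proof of Lemma 1

**(a)** We use downward induction on the layer. The two bounds on signals hold for the output unit, whose signal lies in $[0,1]$. Assume they hold in layer $m$.

Fix a weight $w=w_{kj}$ into that layer, and write $\Delta^\pm=(\Delta w)^\pm$ and $y=w^-$. By (4), $\Delta^\pm\le C$ and $\sum_t\Delta_t^-\le C$. Since $-\rho w\le y$,

$$y_{t+1}\le(y_t-\Delta_t^+)^++\Delta_t^-=y_t-\min(y_t,\Delta_t^+)+\Delta_t^-.$$

Summing gives $y_t\le C$ and $\sum_t\min(y_t,\Delta_t^+)\le C$. Both arguments of the minimum are bounded, so $\sum_ty_t\Delta_t^+\le C$.

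All weights into $k$ are now bounded below, so $z_k\ge w-C$ whenever $H_j=1$. Thus (4) gives

$$\Delta^\pm\le Ce^{-w}(G^{(k)})^\pm.\tag{7}$$

For $w\ge-C$, admissibility gives $|\Phi'(w)|\le Ce^w$ and $\Phi'(w)^-\le Cy$. Therefore $|\Phi'(w)\Delta w|\le C$, and

$$\sum_t\big(\Phi'(w_t)\Delta w_t\big)^-\le\sum_t\big(\Phi'(w_t)^+\Delta_t^-+\Phi'(w_t)^-\Delta_t^+\big)\le C\sum_t\big((G_t^{(k)})^-+y_t\Delta_t^+\big)\le C.\tag{8}$$

Summing over $k$ proves the bounds on signals in layer $m-1$.

**(b)** Let $I_{k,t}=\sum_{u<t}\rho^{t-1-u}(G_u^{(k)})^+$. Convexity of the exponential, boundedness of $\Delta^+$ and (7) give

$$e^{w_{t+1}}\le(\rho e^{w_t}+1-\rho)(1+C\Delta_t^+)\le1+\rho(e^{w_t}-1)+C(G_t^{(k)})^+.$$

Hence $e^{w_{kj,t}}\le C(1+I_{k,t})$. For the output unit, $I_{k,t}\le T_t$.

For a hidden unit $j$ in layer $m$, each outgoing weight satisfies

$$\Phi'(w_u)\Delta w_u=\Phi'(w_u)(w_{u+1}-\rho w_u)\le\Phi(w_{u+1})-\rho\Phi(w_u)+(1-\rho)w_u\Phi'(w_u),$$

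because $\Phi$ is convex and nonnegative. Multiply by $\rho^{t-1-u}$, sum, and use (a) for the negative parts of the signal:

$$I_{j,t}\le C+\sum_k\Big(\Phi(w_{kj,t})+\max_{u\le t}w_{kj,u}\Phi'(w_{kj,u})\Big)\le C\,\bar w_{m+1}\Phi'(\bar w_{m+1}).$$

The last step uses $\Phi(w)\le w\Phi'(w)$, $w\ge-C$ and $\Phi'(1)>0$. The bounds obtained are nondecreasing in $t$, so they also bound the running maxima. ∎

### A.2 A Converse to Lemma 1

Let $V_m=1+\sum_{u<t}\sum_k(G_u^{(k)})^+$, where $k$ ranges over layer $m$.

**Lemma 2.** *Let $\rho=1$ and let $\Phi$ be admissible. Almost surely, for all $t$:*

*(a) $V_M\ge c(1+T_t)$, and $V_{m-1}\ge c\,\Phi(\bar w_m)$ for $m\ge2$. Moreover, every hidden unit $j$ satisfies*

$$\sum_{u<t}G_u^{(j)}\ge c\sum_k\Phi(w_{kj,t})-C.\tag{9}$$

*(b) For every $m$,*

$$c\,e^{-N_m\bar w_m}\le q_{m,t}\le C\,\frac{1+\log V_m}{V_m}.\tag{10}$$

*Proof.* By Lemma 1(a), all firing probabilities are at least $c$ and all updates are bounded. Each weight decreases by at most $C$ in total.

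We use a standard form of Lévy's extension of the Borel–Cantelli lemma. For adapted $X_u\in[0,C]$, almost surely

$$1+\sum_{u<t}X_u=\Theta\Big(1+\sum_{u<t}\mathbb E_uX_u\Big).\tag{11}$$

Indeed, after rescaling to $[0,1]$, both $\exp\sum(X_u-2\mathbb E_uX_u)$ and $\exp\sum(\frac12\mathbb E_uX_u-X_u)$ are nonnegative supermartingales. They are therefore almost surely bounded.

**(a)** Applying (11) to $\eta_uA_u$ gives the bound on $V_M$.

Next we claim that each weight satisfies

$$\Phi(w_t)\le C+C\sum_{u<t}\big(\Phi'(w_u)\Delta w_u\big)^+.$$

This is clear if $w_t<1$. Otherwise, let $s$ be the smallest index with $w_s,\dots,w_t\ge1$. Then $w_s\le C$. For $s\le u<t$, the condition $\Phi''\le C\Phi'$ gives

$$\Phi(w_{u+1})-\Phi(w_u)\le\Phi'(w_u+\Delta_u^+)\Delta_u^+\le C\,\Phi'(w_u)\Delta_u^+,$$

and the claim follows. Together with (8), it proves (9). Apply (9) at the time when the largest weight into layer $m$ was attained. Since $V_{m-1}$ is nondecreasing and at least $1$, we get $V_{m-1}\ge c\,\Phi(\bar w_m)$.

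**(b)** The lower bound holds because $\Pr_t(H^{(m-1)}\neq0)\ge c$. For the upper bound, let $k$ range over layer $m$ and put

$$X_u=\sum_{k,j}(\Delta w_{kj,u})^+,\qquad Y_u=\sum_k(G_u^{(k)})^+,\qquad g_k(h)=\mathbb E_u\big[(G^{(k)})^+\mid H^{(m)}=h\big].$$

The signal $G^{(k)}$ is a function of layers $m,\dots,M$, so conditioning also on earlier layers does not change $g_k(h)$. Moreover, $g_k(h)=0$ unless $h_k=1$.

Write $P(h\mid x)=\Pr_u(H^{(m)}=h\mid H^{(m-1)}=x)$. Since firing probabilities are at least $c$, we have $(1-\sigma_k)P(h\mid x)\ge cP(0\mid x)$ whenever $h_k=1$. By (4),

$$\mathbb E_uX_u\ge c\sum_{x\ne0}\Pr\nolimits_u(H^{(m-1)}=x)\,P(0\mid x)\sum_{k,h}g_k(h)\ge c\,q_{m,u}\,\mathbb E_uY_u.\tag{12}$$

Now fix a configuration of the whole network and times $u\le t$. Its probability is a product of factors $\sigma(z_k)$ and $\sigma(-z_k)$. Factors of the first kind lie in $[c,1]$. Factors of the second kind grow by at most a constant factor from $u$ to $t$, since $z_{k,t}\ge z_{k,u}-C$. Summing over configurations gives $q_{m,t}\le Cq_{m,u}$.

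Sum (12) over $u<t$ and apply (11) to both $X$ and $Y$:

$$q_{m,t}V_m\le C\Big(1+\sum_{u<t}X_u\Big)\le C\bar w_m.$$

The last step holds because the total decrease of each weight is bounded. Finally, A.1 showed that $e^{\bar w_m}\le CV_m$. ∎

### A.3 Proof of Theorem 1

Write $T=T_t$ and $\ell=\ell_{M-1}(T)$.

**(i)** Lemma 1(b) gives $\bar w_M\le C\ell_1(T)$ and $e^{\bar w_m}\le C\bar w_{m+1}^p$. By induction, $\bar w_m\le C\ell_{M-m+1}(T)$. In particular,

$$e^{\bar w_1}\le C\bar w_2^p\le C\ell^p.\tag{13}$$

Now apply (6) with $m=1$, where $N_1=n_1$.

**(ii)** We first show that $V_m\ge c\,\ell_{M-m}(T)$ for large $t$. This holds for $m=M$ by Lemma 2(a). If it holds for $m\ge2$, then $V_m\to\infty$, and (10) gives $\bar w_m\ge c\,\ell_{M-m+1}(T)$. Lemma 2(a) then gives the claim for $m-1$.

For $m\ge2$ and large $t$ we have $\ell_{M-m}(T)\ge\ell_{M-2}(T)=e^\ell-e$. Hence (10) yields

$$q_{m,t}\le Ce^{-\ell/2}\qquad(m\ge2).\tag{14}$$

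It remains to show that every first-layer unit earns its full budget. Fix such a unit $i$. By (13), $\Pr_t(H^{(1)}=e_i)\ge c\,\ell^{-pn_1}$, so

$$q_{2,t}\ge c\,\ell^{-pn_1}\exp\big(-n_2\max_kw_{ki,t}^+\big).$$

Comparing with (14) gives $\max_kw_{ki,t}\ge c\ell$ for large $t$. By (9), $\sum_{u<t}G_u^{(i)}\ge c\ell^p$.

Let $\psi(z)=z+e^z$. By convexity and (4),

$$\psi(z_{i,u+1})-\psi(z_{i,u})\ge(1+e^{z_{i,u}})(z_{i,u+1}-z_{i,u})=\alpha_1G_u^{(i)}.$$

Thus $e^{z_{i,t}}\ge\psi(z_{i,t})/2\ge c\ell^p$ for large $t$. It follows that

$$q_{1,t}=\prod_i\sigma(-z_{i,t})\le C\ell^{-pn_1}.$$

Together with (6), (14) and part (i), this completes the proof. ∎

*Remark.* The proof of Lemma 1 does not use that one of $\Delta^+,\Delta^-$ is zero. Its inequalities relating $\Delta^\pm$ and $(G^{(k)})^\pm$ are linear, with coefficients determined by the current weights. They survive averaging over a minibatch or over the law of an episode, and so does part (i). Since $c$ does not depend on the schedule, taking $\eta_t\equiv\eta\to0$ gives part (i) for the mean dynamics.

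### A.4 Proof of Theorem 2

**(i)** We have $V_M\ge ct$. If $V_m\to\infty$, Lemma 2 gives

$$\log V_{m-1}\ge(\beta-o(1))\,\bar w_m\ge(\beta/N_m-o(1))\log V_m.$$

Since $\beta/N_m\le1$, every $V_m$ is at least $t^{\kappa-o(1)}$. Apply (10) and (6).

**(ii)** Convexity gives $w\Phi'(w)\le\Phi(2w)$. By Lemma 1(b), $\bar w_M\le\log t+C$, and so $e^{\bar w_{M-1}}\le C\Phi(3\log t)$ for large $t$. Choose $x_r\to\infty$ with $\log\Phi(x_r)=o(x_r)$, and let $t_r=\lfloor e^{x_r/3}\rfloor$. At these times $\bar w_{M-1}=o(\log t_r)$. Apply (6) with $m=M-1$. ∎

### A.5 Proof of Proposition 1

Under either dynamics, positive weights are nondecreasing. For (5) this holds because all signals are nonnegative, and for gradient flow it follows from the derivative formula below. All weights therefore stay above some $\delta>0$.

Let $F_m(h)=\Pr(A=1\mid H^{(m)}=h)$. Sampling each unit with a common uniform variable shows that $F_m$ is nondecreasing in $h$.

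We claim that $F_m(h)-F_m(0)\ge c$ for all $h\ne0$. This is clear for $m=M$. For $m<M$, under the same coupling, layer $m+1$ is silent on input $0$ but not on input $h$ with probability at least

$$\prod_k\sigma(-b_k)-\prod_k\sigma(-b_k-\delta)>0.$$

The claim follows by downward induction.

For $j$ in layer $m-1$, put $r_j=\Pr(H_j=1,H^{(m)}=0)$. For $k$ in layer $m$,

$$\frac{\partial J}{\partial w_{kj}}=\mathbb E\Big[H_j\,\sigma_k(1-\sigma_k)\big(F_m(H^{(m)}|_{H_k=1})-F_m(H^{(m)}|_{H_k=0})\big)\Big]\ge c\,r_j,$$

by restricting to the event that the other units of layer $m$ are silent. So gradient flow has $\dot w_{kj}\ge cr_j$.

Under (5), let $g_k=\mathbb E[G^{(k)}\mid H^{(m)}=e_k]$, which equals $1$ for the output unit. For a hidden unit $j$ in layer $m-1$, restricting to $H^{(m)}=e_k$ gives

$$g_j\ge\alpha_m\,g_k\tanh(w_{kj})\,\sigma(b_k+w_{kj})\prod_{k'}\cosh(w_{k'j})\,\sigma(-b_{k'}-w_{k'j})\ge c\,g_k.$$

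Hence all $g_k\ge c$. Restricting (4) to $H^{(m)}=e_k$ again gives $\dot w_{kj}\ge cr_j$.

By (6), $\sum_jr_j\ge\epsilon$, where $j$ ranges over the input and all hidden units. In both cases,

$$\dot\epsilon=-\sum_{k,j}\frac{\partial J}{\partial w_{kj}}\dot w_{kj}\le-c\sum_jr_j^2\le-c\,\epsilon^2.$$

Thus $\epsilon_t=O(1/t)$. ∎

### A.6 Two Tools for State-Dependent Tasks

Given $H^{(1)}$, the action is independent of the state. Hence, for any fixed pattern $h$, the policy is a mixture that puts weight $\min_s\Pr(H^{(1)}=h\mid s)$ on a policy ignoring the state. Consequently,

$$\epsilon\ge(J^*-J_0)\min_s\Pr(H^{(1)}=h\mid s).\tag{15}$$

The second tool bounds how far a unit can move while it is unsaturated.

**Lemma 3.** *For each finite $\mathcal X\subset\mathbb R^d$ there is a constant $C_{\mathcal X}$ with the following properties.*

*(a) Suppose that for each $u<t$ there is $x_u\in\mathcal X$ with $\theta_{u+1}-\theta_u\in\mathbb Rx_u$, $|\theta_u\cdot x_u|\le K$ and $|\theta_{u+1}\cdot x_u|\le K$. Then $\|\theta_t-\theta_0\|\le C_{\mathcal X}K$.*

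*(b) Suppose that $\dot\theta=\sum_{x\in\mathcal X}f_x(u)\,\sigma'(\theta\cdot x)\,x$ with continuous $f_x$. Then $\|\theta_t-\theta_0\|\le C_{\mathcal X}\ell_1(B)$, where $B=\int_0^t\sum_x|f_x|$.*

*Proof.* **(a)** We induct on the dimension of $Y=\operatorname{span}(x_0,\dots,x_{t-1})$, with constants depending only on $\mathcal X$. Dimension zero is trivial.

Let $u$ be the first index at which $x_0,\dots,x_u$ span $Y$. For $s\le u$, induction gives $\|\theta_s-\theta_0\|\le CK$, and so $|\theta_0\cdot x_s|\le CK$. These vectors span $Y$, and $\mathcal X$ has finitely many subsets. Hence the projection of $\theta_0$ on $Y$ has norm at most $CK$.

The hypotheses are invariant under time reversal, so the same holds for $\theta_t$. Since $\theta_t-\theta_0\in Y$, the claim follows.

**(b)** Let $K=\ell_1(B)$, and let $\xi_u$ be the integral up to time $u$ of the terms with $|\theta\cdot x|>K$. Then $\|\xi_u\|\le CBe^{-K}\le C$. The path $\tilde\theta=\theta-\xi$ moves along $x$ only when $|\tilde\theta\cdot x|\le K+C$.

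Partition $[0,t]$, and within each interval perform the displacements along the different $x$ one at a time. For a fine enough partition, every nonzero step starts and ends with $|\tilde\theta\cdot x|\le K+C+1$. Apply (a). ∎

### A.7 Proof of Theorem 3

We first show by downward induction that, almost surely, all parameters are $O(\log t)$. Suppose this holds in the layers after $m$. By (1) and (2), each unit $k$ of layer $m$ has

$$|G_t^{(k)}|\le Ct^{-\gamma}(\log t)^C\qquad(t\ge2),\tag{16}$$

so its steps are bounded. Let $\theta$ collect its trained parameters. Each step is a multiple of the current input vector, which lies in a finite set.

Call a time $u\ge2$ *saturated* if $|z_k|>2\log u$. At such a time the unit takes its less likely value with conditional probability at most $u^{-2}$. By Borel–Cantelli, this happens only finitely often. At all other saturated times $|H_k-\sigma_k|\le u^{-2}$. The steps at saturated times therefore have finite total length.

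After subtracting these steps, the remaining steps before time $t$ satisfy Lemma 3(a) with $K=2\log t+C$. Hence $\|\theta_t\|=O(\log t)$, which completes the induction.

Now fix a first-layer unit $i$, and let $z_{is}$ be its logit in state $s$. Each episode changes only the logit of the current state, by $\Delta=\alpha_1G^{(i)}/(1+e^{z_{is}})$. Since $\Delta$ is bounded, $\psi(z)=z+e^z$ satisfies

$$\psi(z_{is}+\Delta)-\psi(z_{is})=\alpha_1G^{(i)}+e^{z_{is}}(e^\Delta-1-\Delta)\le\alpha_1G^{(i)}+C(G^{(i)})^2.$$

The last term is summable over time, by (16) and $\gamma>1/2$. The budget (3) then gives

$$\sum_s\big(z_{is}+e^{z_{is}}\big)\le C+\alpha_1\sum_k\Phi(w_{ki,t})\le C(\log t)^p.$$

As every $z_{is}\ge-C\log t$, we get $e^{z_{is}}\le C(\log t)^p$ for all $i$ and $s$. Thus $\Pr_t(H^{(1)}=0\mid s)\ge c(\log t)^{-pn_1}$ in every state. Apply (15). ∎

### A.8 Proof of Theorem 4

Let the hidden units take values in $\{h_0,1\}$, where $h_0\in\{0,-1\}$. Let $\theta_m$ be the parameters of unit $m$, so $\theta_m=(w_m,b_m)$ for $m\ge2$. Put $y(s)=R(s,1)-R(s,0)$, and define

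$$\lambda_M=1,\qquad\lambda_{m-1}=\alpha_mw_m\chi_m\lambda_m,\qquad\chi_m=\sum_{h\in\{h_0,1\}}|h|\,\sigma'(b_m+w_mh)>0.$$

In state $s$, firing raises the expected signal of unit $m$ by $\lambda_my(s)$. This is clear for $m=M$, and it passes from $m$ to $m-1$ because

$$\mathbb E[G^{(m-1)}\mid s,H_{m-1}=h]=\alpha_mw_mh\,\sigma'(b_m+w_mh)\,\lambda_my(s).$$

Therefore

$$\dot\theta_m=\alpha_m\lambda_m\,\mathbb E\big[y(S)\,\sigma'(z_m)\,\nabla_{\theta_m}z_m\big].\tag{17}$$

The gradient $\nabla_{\theta_m}J$ is the same expectation multiplied by

$$\prod_{k>m}\big(\sigma(b_k+w_k)-\sigma(b_k+w_kh_0)\big).$$

This product has the same sign as $\lambda_m$, so $J$ is nondecreasing. If $J$ never exceeds $J_0$, the theorem is immediate. Otherwise, there are $t_0$ and $\delta>0$ with $J\ge J_0+\delta$ from time $t_0$ on.

For $m\ge2$, let $D_h=\mathbb E[y(S)\mathbf 1\{H_{m-1}=h\}]$. The action depends on the state only through $H_{m-1}$, so

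$$J\le\mathbb E[R(S,0)]+D_1^++D_{h_0}^+,\qquad J_0=\mathbb E[R(S,0)]+(D_1+D_{h_0})^+.$$

After $t_0$, the numbers $D_1$ and $D_{h_0}$ therefore have opposite signs and magnitudes at least $\delta$. Also $w_m\ne0$, since otherwise the policy would ignore the state. By continuity, the signs of $D_1$, $D_{h_0}$, $w_m$ and $\lambda_m$ are constant after $t_0$.

By (17),

$$\dot w_m=\alpha_m\lambda_m\sum_hh\,\sigma'(b_m+w_mh)\,D_h.$$

The nonzero terms of this sum have the same sign. Hence $w_m\dot w_m$ has constant sign after $t_0$, and $|w_m\dot w_m|\ge\delta|\lambda_{m-1}|$.

Let $B_m=\int_0^t|\lambda_m|$, so that $B_M=t$. Integrating the last inequality and applying Lemma 3(b) to (17) give

$$B_{m-1}\le C+Cw_{m,t}^2,\qquad\|\theta_{m,t}\|\le C\ell_1(B_m).$$

By induction, $\|\theta_{m,t}\|\le C\ell_{M-m+1}(t)$. In every state, the first unit thus emits $h_0$ with probability at least

$$c\,e^{-C\ell_M(t)}\ge c\,\ell_{M-1}(t)^{-C}.$$

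Apply (15). ∎
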